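# A Short Proof of the Universal Convergence Bound for Quantized Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the quantized primal-dual (PD) algorithm for network utility maximization (NUM). Using differential entropy power, Nekouei, Alpcan, Nair and Evans bounded its speed of exponential mean square convergence in terms of the data rate and the curvature of the utilities at the optimum. We prove their bound by a single covering estimate, with no entropy, change of variables or auxiliary lemma. The initial condition only needs to have a density. The same estimate yields their separate primal and dual bounds, and a sharper bound for each node. We also show by example that the step-size condition must be strict, as it is in the original proof.

## I. Introduction

### A. Motivation

A network can share a limited resource among its users by letting them exchange demands and prices [1]. On digital links each exchange carries finitely many bits, and this limits how quickly the optimal allocation can be approached. The main theorem of Nekouei *et al.* [2, Theorem 1] quantifies this limit for the PD algorithm, for all quantizers under which it converges.

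Our aim is to derive that theorem from one observation. Two runs which produce the same messages can approach each other only as fast as the curvature of the utilities allows. If both end very near the optimum, they must therefore have started close together. A few small sets of initial conditions cannot carry much probability, so fast convergence requires many messages.

### B. Related Work

The proof in [2] follows the entropy power method of Nair and Evans [3]. It bounds the mean square error by a conditional differential entropy, using the Gaussian maximum entropy property and Jensen's inequality. Three lemmas then give an entropy recursion by change of variables, a bound on the entropy removed by the messages, and the limit of the expected log-Jacobians. The earlier quadratic case [4] and the later chapter [5] also use entropy power. We know of no other proof of the theorem.

Counting message sequences and comparing volumes is a classical idea in control under data-rate constraints, and it is not ours. See Tatikonda and Mitter [6], Nair *et al.* [7] and, for exponential stabilization, Colonius [8]. Nair and Evans [9] used quantization theory to treat exponential moment stability of linear systems with a random initial state. Lin *et al.* [10] gave a worst-case converse for quantized gradient descent.

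The arguments closest to ours are those of Kawan and Yüksel [11] and Garcia, Kawan and Yüksel [12]. They restrict to an event of positive probability, split it by control sequence, and bound the volume of each piece. The device of freezing some initial coordinates, which we use in Appendix C, also appears in [12]. These papers concern stationarity and ergodicity of noisy systems rather than decay rates. They assume a bounded initial density, use Jacobian estimates, and split the pieces further according to the times at which given regions are visited.

### C. Contributions

We give a short, self-contained proof of the main theorem of [2] (Theorem 1). It rests on two simplifications. First, we discard some initial conditions at the outset, so that convergence is uniform and the density is bounded. The random curvatures along a run can then be replaced by deterministic bounds. Second, we compare two runs one coordinate at a time, so that the only volumes to compute are those of boxes. The tools are Egorov's theorem, Markov's inequality and the mean value theorem.

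The same argument proves the primal and dual bounds of [2] (Theorems 2 and 3) and a refinement for individual nodes (Theorem 4). Theorem 5 shows that equality cannot be allowed in the step-size condition. The finite-time and zoom-in results of [2] are not treated here.

Section II gives the model, Section III the bounds, and Section IV the step-size example. Section V concludes, and the appendices contain the proofs.

## II. System Model and Problem Formulation

We use the model of [2]. There are $M$ agents, who wish to solve

$$
\text{maximize }\ \sum_{i=1}^M U_i(x^i)\qquad\text{subject to }\ Ax=b, \tag{1}
$$

where $A\in\mathbb R^{N\times M}$, $b\in\mathbb R^N$ and $N<M$. Agent $i$ holds the primal variable $x^i$, and network node (NN) $j$ holds the dual variable $\lambda^j$ of the $j$th constraint.

Put $d=M+N$. We call agent $i$ *node $i$* and NN $j$ *node $M+j$*. The state at time $k$ is $y_k=(x_k,\lambda_k)\in\mathbb R^d$, and the optimal pair is $y_\star=(x_\star,\lambda_\star)$. The error is $\epsilon_k=(\epsilon_k^x,\epsilon_k^\lambda)=y_k-y_\star$. Norms are Euclidean, logarithms are natural, and $\log 0=-\infty$.

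The utilities, the step sizes $\mu_k$ and the random initial condition satisfy the following assumptions.

1. Each $U_i$ is twice continuously differentiable.
2. $U_i^{\min}\le U_i''\le U_i^{\max}<0$ on $\mathbb R$.
3. $0<\mu_k<\min_i 1/|U_i^{\min}|$ for every $k$.
4. $\mu_k\to\mu^\star>0$.
5. $y_0$ has a probability density $p$ on $\mathbb R^d$.

Assumption 5 is weaker than in [2], where $x_0$ and $\lambda_0$ must also be independent and have finite differential entropies.

In [2], Assumption 3 is listed with "$\le$", but the proof uses the strict form above (see the proof of Lemma 1 there). Section IV shows that the theorem is false if equality is allowed. The limit $\mu^\star$ may still equal $\min_i1/|U_i^{\min}|$.

### A. Quantizer Structure

At time $k$, node $i$ broadcasts a symbol $q_{i,k}$ from a finite alphabet $\mathcal A_{i,k}$, and the receivers decode a real number $Q_{i,k}$:

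$$
q_{i,k}=E_{i,k}(y^i_0,\dots,y^i_k,\,q_{i,0},\dots,q_{i,k-1}),\qquad
Q_{i,k}=D_{i,k}(q_{i,0},\dots,q_{i,k}).
$$

A *quantization scheme* $\mathcal Q$ is any family of such measurable maps $E_{i,k}$ and $D_{i,k}$. Let $Q^x_k\in\mathbb R^M$ and $Q^\lambda_k\in\mathbb R^N$ collect the decoded values of the agents and of the NNs. The quantized PD algorithm is

$$
\begin{aligned}
x^i_{k+1}&=x^i_k+\mu_k\big(U_i'(x^i_k)-(A^\top Q^\lambda_k)_i\big),\\
\lambda^j_{k+1}&=\lambda^j_k+\mu_k\big((AQ^x_k)_j-b_j\big).
\end{aligned}\tag{2}
$$

Each run is thus a function of its initial condition $y_0$.

**Definition 1.** The scheme $\mathcal Q$ is *optimum achieving* (OA) if $y_k\to y_\star$ almost surely.

This includes the schemes of [2], which converge from every initial condition in the support.

### B. Communication Cost

Before time $k$, node $i$ can send at most $W_{i,k}=\prod_{n<k}|\mathcal A_{i,n}|$ different strings. Put

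$$
W^x_k=\prod_{i\le M}W_{i,k},\qquad W^\lambda_k=\prod_{i>M}W_{i,k},\qquad W_k=W_k^xW_k^\lambda .
$$

The primal, dual and total data rates of [2] are

$$
R_x=\lim_{k\to\infty}\frac{\log W^x_k}{k},\qquad
R_\lambda=\lim_{k\to\infty}\frac{\log W^\lambda_k}{k},\qquad
R_{\mathcal Q}=\lim_{k\to\infty}\frac{\log W_k}{k}.
$$

As in [2], each limit is assumed to exist when it is used. The rate of node $i$ is $R_i=\limsup_k\frac1k\log W_{i,k}$.

## III. Results and Discussions

Following [2], we call $\liminf_k\frac1k\log\mathsf E\|\epsilon_k\|^2$ the *distance decay exponent* (DDE). A lower bound on the DDE is a limit on the speed of convergence. Define

$$
a_i=1+\mu^\star U_i''(x^i_\star)\quad(i\le M),\qquad a_i=1\quad(i>M).
$$

Assumptions 2–4 give $a_i\in[0,1]$. We begin with the main theorem of [2].

**Theorem 1.** Under Assumptions 1–5, every OA scheme satisfies

$$
\liminf_{k\to\infty}\frac1k\log\mathsf E\|\epsilon_k\|^2\ \ge\ \frac{2}{M+N}\Big(\sum_{i=1}^M\log\big(1+\mu^\star U_i''(x^i_\star)\big)-R_{\mathcal Q}\Big).
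$$

*Proof:* See Appendix A.

The proof covers a set of initial conditions of probability at least $1/4$ by boxes, one for each message history. The rate $R_{\mathcal Q}$ governs the number of boxes. The factor $a_i$ governs how fast the algorithm can shrink their $i$th side.

The next two results are Theorems 2 and 3 of [2]. They follow by covering only the primal or only the dual coordinates.

**Theorem 2.** Under Assumptions 1–5, every OA scheme satisfies

$$
\liminf_{k\to\infty}\frac1k\log\mathsf E\|\epsilon^x_k\|^2\ \ge\ \frac2M\Big(\sum_{i=1}^M\log a_i-R_\lambda\Big).
$$

**Theorem 3.** Under Assumptions 1–5, every OA scheme satisfies

$$
\liminf_{k\to\infty}\frac1k\log\mathsf E\|\epsilon^\lambda_k\|^2\ \ge\ -\frac2N R_x .
$$

*Proof of Theorems 2 and 3:* See Appendix B.

Covering a single coordinate gives a bound which is not in [2].

**Theorem 4.** Under Assumptions 1–5, every OA scheme satisfies, for each node $i$,

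$$
\liminf_{k\to\infty}\frac1k\log\mathsf E|\epsilon^i_k|^2\ \ge\ 2(\log a_i-R_i).
$$

*Proof:* See Appendix C.

When the node rates exist as limits, $R_{\mathcal Q}=\sum_iR_i$. Theorem 1 then bounds the DDE by the average of the $d$ numbers $2(\log a_i-R_i)$, while Theorem 4 bounds it by their maximum. A node with a low rate therefore limits the whole network, however much the other nodes transmit.

## IV. An Optimum Achieving Scheme at the Critical Step Size

A step of size exactly $1/|U_i^{\min}|$ can erase an agent's initial condition without any communication. We show that one such step can break the bound.

Take $M=2$, $N=1$, $U_1(t)=U_2(t)=-t^2/2$ and the constraint $x^1+x^2=0$. Then $y_\star=0$ and $U_i^{\min}=-1$. Let $y_0$ be uniform on $[0,1]^3$. Let $\mu_0=1$, and $\mu_k=1/2$ for $k\ge1$. All assumptions listed in [2] hold, with equality in Assumption 3 at $k=0$ only.

Write $\lambda_0=0.c_0c_1c_2\ldots$ in decimal, using the non-terminating expansion if $\lambda_0>0$. Put $v_0=0$ and $v_{k+1}=c_k10^{-(k+1)}$. Consider the following scheme.

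- The NN sends the digit $c_k$ at time $k$. The decoded value is $Q^\lambda_k=\big((1-\mu_k)v_k-v_{k+1}\big)/\mu_k$.
- Agent 1 sends $q_{1,k}=10^kx^1_k$ if $k\ge1$ and this number lies in $\{0,\dots,9\}$. Otherwise it sends $0$. The decoded value is $Q_{1,k}=-10^{-k}q_{1,k}/\mu_k$.
- Agent 2 has a one-letter alphabet, and $Q_{2,k}=0$.

**Theorem 5.** This scheme is OA and violates the inequalities of Theorems 1 and 2.

*Proof:* See Appendix D.

## V. Conclusions

We have shown that the universal bound of [2] on the convergence speed of the quantized PD algorithm follows from counting boxes of initial conditions. The argument needs neither independence nor finite entropy of the initial variables. It also gives the primal, dual and single-node bounds. The strict step-size condition, which it shares with the original proof, cannot be relaxed to allow equality.

## Appendix A: Proof of Theorem 1

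We use Egorov's theorem: if measurable functions on a probability space converge almost surely to a finite limit, then for each $\eta>0$ they converge uniformly on a set of probability at least $1-\eta$.

Put $U_i=0$ for $i>M$, and let $f_{i,n}(t)=t+\mu_nU_i'(t)$. Then (2) reads

$$
y^i_{n+1}=f_{i,n}(y^i_n)+u^i_n\qquad(1\le i\le d), \tag{3}
$$

where $u^i_n$ is determined by the symbols sent at times $0,\dots,n$.

**Step 1: Restrict the initial condition.** Choose $K<\infty$ with $\Pr\{p(y_0)>K\}\le1/4$. By Egorov's theorem with $\eta=1/4$, there is a set $S$ of initial conditions, of probability at least $1/2$, on which $p\le K$ and $y_n\to y_\star$ uniformly. Thus $\delta_n=\sup_{y_0\in S}\|\epsilon_n\|\in[0,\infty]$ tends to $0$. Define the deterministic numbers

$$
s_{i,n}=\inf\{f_{i,n}'(t):|t-y^i_\star|\le\delta_n\},\qquad L_{i,k}=\prod_{n<k}s_{i,n}.
$$

Since $f_{i,n}'=1+\mu_nU_i''$, Assumptions 2 and 3 give $s_{i,n}>0$, and Assumptions 1 and 4 give $s_{i,n}\to a_i$. Averaging the logarithms, we get

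$$
\tfrac1k\log L_{i,k}\to\log a_i . \tag{4}
$$

**Step 2: Cover by boxes.** Fix $k$, and put

$$
\sigma_k=\big(\mathsf E\|\epsilon_k\|^2\big)^{1/2},\qquad G=\{y_0\in S:\|\epsilon_k\|\le2\sigma_k\}.
$$

By Markov's inequality, $\Pr\{y_0\in G\}\ge\frac12-\frac14=\frac14$.

Let $(y_n)$ and $(z_n)$ be two runs which start in $G$ and produce the same symbols before time $k$. For $n<k$ they have the same $u^i_n$ in (3), and both $y_n^i$ and $z_n^i$ lie within $\delta_n$ of $y^i_\star$. The mean value theorem gives $|y^i_{n+1}-z^i_{n+1}|\ge s_{i,n}|y^i_n-z^i_n|$. Hence

$$
L_{i,k}\,|y^i_0-z^i_0|\ \le\ |y^i_k-z^i_k|\ \le\ 4\sigma_k . \tag{5}
$$

So the points of $G$ with a given symbol history lie in a box with side lengths $4\sigma_k/L_{i,k}$. There are at most $W_k$ histories, and $p\le K$ on $G$. Therefore

$$
\frac14\ \le\ K\operatorname{Vol}(G)\ \le\ K\,W_k\prod_{i=1}^d\frac{4\sigma_k}{L_{i,k}} . \tag{6}
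$$

This also holds, trivially, if $\sigma_k=\infty$.

**Step 3: Take logarithms.** By (6),

$$
\frac1k\log\sigma_k^2\ \ge\ \frac2d\Big(\sum_{i=1}^d\frac{\log L_{i,k}}k-\frac{\log W_k}k-\frac{\log(4^{d+1}K)}k\Big).
$$

By (4), the right side tends to $\frac2d\big(\sum_{i\le M}\log a_i-R_{\mathcal Q}\big)$. ∎

## Appendix B: Proof of Theorems 2 and 3

For Theorem 2, let $p_x$ be the marginal density of $x_0$. In Step 1 of Appendix A, use $p_x(x_0)$ in place of $p(y_0)$. In Step 2, define $\sigma_k$ and $G$ with $\epsilon^x_k$ in place of $\epsilon_k$.

For $i\le M$, the term $u^i_n$ depends only on the symbols of the NNs. So (5) holds for all $i\le M$ whenever two runs from $G$ share those symbols before time $k$. The primal parts of the points of $G$ therefore lie in a union $B\subset\mathbb R^M$ of at most $W^\lambda_k$ boxes with side lengths $4\sigma_k/L_{i,k}$. It follows that

$$
\frac14\le\Pr\{x_0\in B,\ p_x(x_0)\le K\}\le K\,W^\lambda_k\prod_{i=1}^M\frac{4\sigma_k}{L_{i,k}} .
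$$

Taking logarithms and using (4) proves Theorem 2.

For Theorem 3, exchange the roles of $x$ and $\lambda$. For $i>M$, the term $u^i_n$ depends only on the symbols of the agents, and $L_{i,k}=1$. The estimate becomes $\frac14\le K\,W^x_k(4\sigma_k)^N$ with $\sigma_k^2=\mathsf E\|\epsilon^\lambda_k\|^2$. Taking logarithms proves Theorem 3. ∎

## Appendix C: Proof of Theorem 4

Fix $i$. Let $w$ denote the coordinates of $y_0$ other than $y^i_0$, and let $p(\cdot\mid w)$ be the conditional density of $y^i_0$. In Appendix A, use $p(y^i_0\mid w)$ in place of $p(y_0)$, and define $\sigma_k$ and $G$ with $\epsilon^i_k$ in place of $\epsilon_k$.

Consider two runs from $G$ with the same $w$, in which node $i$ sends the same symbols before time $k$. For any other node, the states up to time $n$, and hence the symbol at time $n$, are determined by its initial value and the symbols sent before time $n$. By induction on $n$, all symbols before time $k$ agree in the two runs. So (5) applies.

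For each $w$, the section $\{y^i_0:(y^i_0,w)\in G\}$ is thus covered by at most $W_{i,k}$ intervals of length $4\sigma_k/L_{i,k}$. The conditional density is at most $K$ on this section. Averaging over $w$ gives

$$
\frac14\le\Pr\{y_0\in G\}\le K\,W_{i,k}\,\frac{4\sigma_k}{L_{i,k}} .
$$

Taking logarithms and using (4) proves the theorem. ∎

## Appendix D: Proof of Theorem 5

For $i=1,2$, the primal update (2) becomes

$$
x^i_{k+1}-v_{k+1}=(1-\mu_k)(x^i_k-v_k).
$$

Since $\mu_0=1$, we have $x^i_k=v_k$ for all $k\ge1$. Agent 1 therefore sends $c_{k-1}$ at each time $k\ge1$, so $\mu_kQ_{1,k}=-v_k$ for all $k\ge0$. The dual update becomes $\lambda_{k+1}=\lambda_k-v_k$, which gives $\lambda_k=\sum_{n\ge k}v_n$.

For $k\ge1$, all three coordinates of $y_k$ thus lie in $[0,10^{1-k}]$, whatever the initial condition in $[0,1]^3$. The scheme is OA, and its joint and primal DDEs are at most $-\log100\approx-4.61$.

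On the other hand, $a_1=a_2=1/2$, $R_\lambda=\log10$ and $R_{\mathcal Q}=2\log10$. The right sides in Theorems 1 and 2 are $-\frac43\log20\approx-3.99$ and $-\log40\approx-3.69$. Both inequalities fail. ∎

## References

[1] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, no. 3, pp. 237–252, 1998.

[2] E. Nekouei, T. Alpcan, G. N. Nair and R. J. Evans, "Convergence analysis of quantized primal-dual algorithms in network utility maximization problems," arXiv:1604.00723, 2016; *IEEE Trans. Control Netw. Syst.*, 2018. Statements and numbering refer to the arXiv version.

[3] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[4] E. Nekouei, G. N. Nair and T. Alpcan, "Convergence analysis of quantized primal-dual algorithm in quadratic network utility maximization problems," *Proc. IEEE Conf. Decision and Control*, pp. 2655–2660, 2015.

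[5] E. Nekouei, T. Alpcan and R. J. Evans, "Impact of quantized inter-agent communications on game-theoretic and distributed optimization algorithms," in *Uncertainty in Complex Networked Systems*, Springer, 2018.

[6] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[7] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1585–1597, 2004.

[8] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, no. 5, pp. 2988–3010, 2012.

[9] G. N. Nair and R. J. Evans, "Exponential stabilisability of finite-dimensional linear systems with limited data rates," *Automatica*, vol. 39, no. 4, pp. 585–593, 2003.

[10] C.-Y. Lin, V. Kostina and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

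[11] C. Kawan and S. Yüksel, "Invariance properties of controlled stochastic nonlinear systems under information constraints," arXiv:1901.02825, 2019.

[12] N. Garcia, C. Kawan and S. Yüksel, "Ergodicity of controlled stochastic nonlinear systems under information constraints: refined bounds via splitting," arXiv:2109.01968, 2021.
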